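# Minimax regret and a critical radius of strong convexity in unconstrained distributed online optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study unconstrained online optimization in dimension $d\ge2$ by $N\ge2$ agents that communicate over $B$-jointly connected digraphs for $T\ge NB$ rounds. As in the work of Mateos-Núñez and Cortés, the local costs are convex and $H$-Lipschitz, with minimizers within distance $C$ of the origin. Regret is measured against all of $\mathbb R^d$, and messages and computation are unrestricted. For $\beta$-central costs, the minimax agent regret has order $HCN\min\{T,\sqrt{NBT}/\beta,\,d^{1/4}\sqrt{NBT/\beta}\}$. For costs that are $p$-strongly convex on the ball of radius $R\in[2C,H/(2p)]$, there is a sharp transition. The minimax regret grows like $\sqrt T$ if $R\le\sqrt{HC/p}-2C$, and like $\log T$ if $R\ge\sqrt{HC/p}+C$. Above the transition we determine it up to universal constants, and in low dimension it passes through a $T^{1/3}$ phase. Below the transition we determine it up to a factor that depends only on $R/\sqrt{HC/p}$. Finally, subgradient dynamics with disagreement feedback, started at the origin with preset learning rates, can miss these rates by polynomial factors.**

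***Index Terms*—distributed optimization; online optimization; minimax regret; lower bounds; jointly connected digraphs.**

## I. Introduction

In distributed online optimization, agents make decisions before seeing their local costs $f_t^i$, and each of them is compared with the best fixed decision for

$$\sum_{t=1}^T\sum_{i=1}^N f_t^i(x).$$

When $x$ ranges over $\mathbb R^d$, some assumption has to replace the diameter of the feasible set. Mateos-Núñez and Cortés [1] require each local cost to have its minimizers in a fixed ball. They add either an angle condition, called $\beta$-centrality, to obtain square-root regret, or local strong convexity, to obtain logarithmic regret. We ask what the best possible regret is under these assumptions, and how local the strong convexity can be.

As an example, take the costs $|x_2\mp(1-x_1/D)|+\epsilon\|x\|$ on $\mathbb R^2$. Each is minimized in the unit ball, yet for small $\epsilon>0$ their sum is minimized at $(D,0)$. The agents may therefore have to compete with a distant decision. On the other hand, the origin is within a constant of optimal in every round. The rates in this paper come from the balance between these two facts.

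*Literature review:* On bounded domains, the optimal rates are $\sqrt T$ for convex costs and $\log T$ for strongly convex costs [2], [3], [4]. Wan et al. [5] give nearly matching bounds on fixed networks. We handle the network with standard devices for delayed feedback, namely interleaved learners and costs held constant on blocks [6], [5]. Optimal bounded-domain guarantees, applied on a ball containing the hindsight decision, scale as $\sqrt T/\beta$ and $p^{-1}\log T$. They make no further use of the location of the local minimizers. The works [7], [8] locate the minimizer of a sum from the minimizers of its terms, but do not study regret.

The closest result is Sakaue's small-loss bound [9], which builds on [10]. For one learner on the unit ball and a comparator with cumulative excess loss $\Delta$, it gives the optimal regret $O(\sqrt d+d^{1/4}\sqrt\Delta)$. Our square-root *upper* bounds also follow from [9] and [2], after Lemma V.1 and interleaving. The optimality in [9] is over general convex costs and arbitrary horizons, so it does not give lower bounds for our classes. That bound also does not give our strongly convex rate.

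We borrow three further ideas. The features in our regularizer, and the test on their components of degrees one and two, come from Sakaue's multiscale matrix weights [11]. We use them in a translation-invariant regularizer on probability measures, whose growth can be paid for by strong convexity. Balancing rare large slopes against frequent small ones goes back to Hazan, Koren and Levy [12]. Deriving square-root regret from a flat expected cost is the method of [13].

*Statement of contributions:* All results assume $d\ge2$, $N\ge2$, $T\ge NB$, and $H$-Lipschitz costs minimized in the ball of radius $C$. The minimax rates refer to the worst jointly connected network, with unrestricted messages and computation.

Theorem VI.1 treats costs that are $p$-strongly convex on a ball of radius $R\in[2C,H/(2p)]$. It locates the transition from square-root to logarithmic regret at $R=\sqrt{HC/p}$, within a window of width $3C$ that we leave undecided. It also gives the minimax rate on both sides, with a constant on the lower side that deteriorates near the transition. This supplies a replacement for the logarithmic theorem of [1], whose hypotheses cannot be met as stated (Remark III.1). Theorem VI.2 gives the minimax rate for $\beta$-central costs. In fixed dimension, the optimal coefficient of $\sqrt T$ scales as $\beta^{-1/2}$, whereas the coefficient in [1] is at least of order $\beta^{-2}$. Proposition VII.1 shows that no preset learning rates make the dynamics of [1], started at the origin, optimal for either class.

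## II. Preliminaries

*Notation:* We write $\|\cdot\|$ for the Euclidean norm, $e_1,\dots,e_d$ for the standard basis, $\bar{\mathcal B}(y,r)$ for a closed ball, $\bar{\mathcal B}(r):=\bar{\mathcal B}(0,r)$, and $z_+:=\max\{z,0\}$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants only. A probability measure $\mu$ on $\mathbb R^d$ has mean $\bar\mu$ and variance $\operatorname{Var}\mu:=\mathbb E_\mu\|u-\bar\mu\|^2$.

*Convex functions:* A convex $f:\mathbb R^d\to\mathbb R$ is $p$-strongly convex on a ball if $f(z)\ge f(x)+g^\top(z-x)+\frac p2\|z-x\|^2$ for all $x,z$ in the ball and $g\in\partial f(x)$. Following [1], it is $\beta$-central on a set if, for each $x$ in the set, some minimizer $y$ satisfies $g^\top(x-y)\ge\beta\|g\|\|x-y\|$ for all $g\in\partial f(x)$. The Huber function

$$h_r(x):=\begin{cases}\frac p2\|x\|^2,&\|x\|\le r,\\ pr\|x\|-\frac p2r^2,&\|x\|>r,\end{cases}$$

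is convex, $pr$-Lipschitz, and $p$-strongly convex on $\bar{\mathcal B}(r)$. We use two observations about a convex function $f$.

(F1) If $f\ge h_r$ and $f(y)=h_r(y)$ for some $\|y\|\le1$, then $\emptyset\ne\operatorname{argmin}f\subseteq\bar{\mathcal B}(1)$. Indeed, $f>f(y)$ outside that ball.

(F2) If $f$ is $1$-Lipschitz and $f(x)\ge f(y)+\beta\|x-y\|$ for all $x$, then $f$ is $\beta$-central away from $y$. Indeed, $g^\top(x-y)\ge f(x)-f(y)$.

*Graph theory:* A sequence of digraphs $\{\mathcal G_t\}$ is $B$-jointly connected if $\mathcal G_{kB}\cup\dots\cup\mathcal G_{(k+1)B-1}$ is strongly connected for every $k\ge1$. A digraph is weight-balanced if the weighted in-degree and out-degree agree at each vertex.

*Information theory:* Let $\rho,\rho'$ be positive semidefinite operators of finite rank and unit trace, and let $S(\rho):=-\operatorname{tr}(\rho\log\rho)$. We need the following facts.

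(I1) $S(\rho)$ is at most the Shannon entropy of the diagonal of $\rho$ in any orthonormal basis [14, Ch. 11].

(I2) If $\Pi_j$ are finitely many mutually orthogonal projections, $a_j=\operatorname{tr}\Pi_j\rho$, and $b_j=\operatorname{tr}\Pi_j\rho'$, then, with $0/0:=0$,

$$S\Big(\frac{\rho+\rho'}2\Big)-\frac{S(\rho)+S(\rho')}2\ge\frac14\sum_j\frac{(a_j-b_j)^2}{a_j+b_j}.$$

To see this, complete the projections to a measurement. By Holevo's bound [14, Th. 12.1], the left side dominates the same expression for the Shannon entropies of the outcomes. Then apply $(1+z)\log(1+z)+(1-z)\log(1-z)\ge z^2$.

(I3) Let $u$ have density $2\cos^2(\pi u)$ on $[-\frac12,\frac12]$. Suppose an observation takes finitely many values, with probabilities that are positive and smooth in $u$, and has Fisher information at most $I$. Then every estimator of $u$ has mean square error at least $1/(4\pi^2+I)$. This is the van Trees inequality [15].

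## III. Problem statement

Replacing $f(x)$ by $f(Cx)/(HC)$ divides the regret by $HC$, preserves $\beta$, and turns $(p,R)$ into $(pC/H,R/C)$. We therefore set $H=C=1$. Let $\mathcal C$ be the set of convex $1$-Lipschitz functions on $\mathbb R^d$ with $\emptyset\ne\operatorname{argmin}f\subseteq\bar{\mathcal B}(1)$, and define

$$\begin{aligned}\mathcal C_\beta&:=\{f\in\mathcal C: f\text{ is }\beta\text{-central on }\mathbb R^d\setminus\bar{\mathcal B}(1)\},\\ \mathcal C_{p,R}&:=\{f\in\mathcal C: f\text{ is }p\text{-strongly convex on }\bar{\mathcal B}(R)\}.\end{aligned}$$

We write $P:=1/p$, $\tau:=NB$, $n:=T/\tau$, and assume throughout that

$$d\ge2,\qquad N\ge2,\qquad n\ge1,\qquad 0<\beta\le1,\qquad 2\le R\le P/2.\tag{1}$$

In round $t$, agent $i$ chooses $x_t^i\in\mathbb R^d$, observes $f_t^i$, and then sends messages along the edges of $\mathcal G_t$. The regret of agent $j$ is

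$$\mathcal R^j:=\sum_{t=1}^T\sum_{i=1}^Nf_t^i(x_t^j)-\inf_{u\in\mathbb R^d}\sum_{t=1}^T\sum_{i=1}^Nf_t^i(u).$$

For $\mathcal D\subseteq\mathcal C$, the normalized minimax regret is

$$\mathcal V(\mathcal D):=\frac1{N\tau}\inf_{\text{algorithms}}\ \sup\ \mathbb E\,\mathcal R^j.$$

The supremum runs over agents $j$, sequences of costs in $\mathcal D$, and $B$-jointly connected sequences of weight-balanced digraphs. Algorithms may randomize, send arbitrary messages, and know the agents' labels and all parameters, including $T$.

**Remark III.1. (The radius required in [1]):** Comparing subgradients at antipodal points shows that an $H$-Lipschitz function can be $p$-strongly convex on a ball of radius $R$ only if $R\le H/p$. The result [1, Th. VI.1] asks for strong convexity on a ball of radius $C(\beta)$, where $\beta=pC_{\mathcal X}/(2H)$ in the notation used there. Equations (44) and (52) of [1] give $C(\beta)\ge r_\beta>C_{\mathcal X}/\beta=2H/p$. Hence no cost satisfies those hypotheses, and the admissible radii remain to be found. •

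## IV. Dynamics for minimax online optimization

We first define a regularizer. For $z\in\mathbb R$, $s>0$, and $u\in\mathbb R^d$, let

$$\psi(z):=e^{-z^2/2}\big(z^j/\sqrt{j!}\big)_{j\ge0}\in\ell^2,\qquad \phi_s(u):=\psi(u_1/s)\otimes\dots\otimes\psi(u_d/s).$$

Then $\langle\phi_s(u),\phi_s(v)\rangle=e^{-\|u-v\|^2/(2s^2)}$. For a finitely supported probability measure $\mu$, set

$$\rho_s(\mu):=\mathbb E_\mu\big[\phi_s(u)\phi_s(u)^\top\big],\qquad\Psi(\mu):=\int_0^\infty S(\rho_s(\mu))\,ds.$$

Consider a single learner with horizon $M$, radius $D$, and modulus $p\ge0$. Fix a finite set $U\subset\bar{\mathcal B}(D)$ that contains $0$ and is within distance $1/M$ of each point of the ball. Given parameters $\theta_t,\lambda_t,\kappa_t$, the learner maximizes

$$J_t(\mu):=\sum_{s<t}\mathbb E_\mu W_s+\lambda_t\Psi(\mu)+\kappa_t\operatorname{Var}\mu\tag{2}$$

over probability measures on $U$, breaking ties by a fixed rule. It plays the mean $x_t$ of the maximizer $\mu_t$, receives $g_t\in\partial f_t(x_t)$, and sets

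$$r_t(u):=g_t^\top(x_t-u),\qquad W_t(u):=r_t(u)-\theta_t\,r_t(u)_+-\tfrac p4\|x_t-u\|^2.\tag{3}$$

In the network, the agents forward all the labeled subgradients they know. Each window of joint connectivity delivers a given subgradient to at least one new agent, until all have it. Thus all subgradients of round $t$ are known everywhere before round $t+\tau$.

Each agent runs $\tau$ copies of (2)–(3), one for each residue of $t$ modulo $\tau$, on the average costs $f_t:=\frac1N\sum_if_t^i$. By induction, all agents play the same point. Each copy is used at most $M:=\lceil n\rceil$ times. A regret bound for one copy, valid up to this horizon and against all comparators, is therefore a bound on $\mathcal V$.

Our results involve two rates. The first is

$$\Phi(n,D):=\min\big\{n,\ D\sqrt n,\ d^{1/4}\sqrt{Dn}\big\}.$$

For the second, let $d':=\min\{d,P\}$, $n_1:=\sqrt{d'P}$, and $n_2:=P^2/d'$, so that $n_1\le P\le n_2$. Define

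$$\Lambda(n):=\begin{cases}n,&n\le n_1,\\ (d'Pn)^{1/3},&n_1\le n\le n_2,\\ P\big(1+\log(n/n_2)\big),&n\ge n_2.\end{cases}$$

Both rates are nondecreasing, and multiplying $n$ or $D$ by $c\ge1$ multiplies them by at most $c$. Informally, the rate is $\Phi(n,1/\beta)$ for central costs, $\Phi(n,P/R)$ below the radius $\sqrt P$, and $\Lambda(n)$ above it. Section V proves the required bounds and Section VI assembles them.

## V. Regret analysis

### A. Upper bounds on agent regret

We begin by locating the decision in hindsight. The third case below uses the argument of [1, Lemma V.9].

**Lemma V.1. (Location of the best decision):** A sum of costs from one class has a minimizer in $\bar{\mathcal B}(D)$, where

(i) $D=1+1/\beta$ for $\mathcal C_\beta$;

(ii) $D=1+\sqrt P$ for $\mathcal C_{p,R}$ with $R\ge1+\sqrt P$;

(iii) $D=1+P/(R-1)$ for $\mathcal C_{p,R}$ with $R\le1+\sqrt P$.

*Proof:* Let $f$ be in the class, $\|x\|=D$, and $g\in\partial f(x)$. It suffices to show $g^\top x\ge0$, because then $f(cx)\ge f(x)$ for all $c\ge1$. This holds if some minimizer $y$ satisfies $g^\top(x-y)\ge\|g\|$. Note that $\|x-y\|\ge D-1$.

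In case (i), the inequality follows from centrality. In case (ii), $g^\top(x-y)\ge p\|x-y\|^2\ge1$. In case (iii), we have $D\ge R$, so the segment $[y,x]$ contains a point at distance $R-1$ from $y$. That point lies in $\bar{\mathcal B}(R)$. Strong convexity up to it, and monotonicity of subgradients beyond it, give $g^\top(x-y)\ge p(R-1)\|x-y\|\ge1$. ∎

The next result collects the properties of the regularizer.

**Lemma V.2. (Size and curvature of $\Psi$):** The function $\Psi$ is continuous on the probability measures on $U$, and

$$0\le\Psi(\mu)\le2\pi\sqrt{d\operatorname{Var}\mu}.\tag{4}$$

Moreover, if $\|g\|\le1$ and $r(u):=g^\top(\bar\mu-u)$, then

$$\Psi\Big(\frac{\mu+\nu}2\Big)-\frac{\Psi(\mu)+\Psi(\nu)}2\ge\frac{(\mathbb E_\nu r)^2}{48\,\mathbb E_\nu|r|}.\tag{5}$$

*Proof:* The nonzero eigenvalues of $\rho_s(\mu)$ are those of the matrix with entries $\sqrt{\mu(u)\mu(v)}\,e^{-\|u-v\|^2/(2s^2)}$. Hence $S(\rho_s(\mu))$ is continuous in $(s,\mu)$ and invariant under isometries of $\mathbb R^d$. In particular, we may assume $\bar\mu=0$.

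The diagonal of $\rho_s(\mu)$ is the law of a vector whose entries, given $u\sim\mu$, are independent Poisson variables with means $u_i^2/s^2$. Their sum has mean $\operatorname{Var}\mu/s^2$. By (I1) and Gibbs' inequality against a product of geometric laws,

$$S(\rho_s(\mu))\le d\,\Gamma\Big(\frac{\operatorname{Var}\mu}{d s^2}\Big),\qquad\Gamma(z):=(1+z)\log(1+z)-z\log z.$$

Integration by parts gives $\int_0^\infty\Gamma(s^{-2})\,ds=2\int_0^\infty s^{-2}\log(1+s^2)\,ds=2\pi$. This proves (4). Continuity follows by dominated convergence.

For (5), homogeneity lets us take $\|g\|=1$. Rotate the coordinates so that $r(u)=u_1$. Let $\Pi_\pm$ act on the first tensor factor as the projection onto $(0,1,\pm1,0,\dots)/\sqrt2$, and as the identity on the other factors. With $z=r(u)/s$,

$$\langle\phi_s(u),\Pi_\pm\phi_s(u)\rangle=\tfrac12e^{-z^2}\big(z^2+\tfrac12z^4\pm\sqrt2z^3\big).$$

The integral of this expression over $s>0$ is $c_1|r(u)|\pm c_2r(u)$, where $c_1=5\sqrt\pi/16$ and $c_2=1/\sqrt8$.

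Put $m:=|\mathbb E_\nu r|$, $A:=\mathbb E_\nu|r|\ge m$, and $Q:=c_1\mathbb E_\mu|r|$. Since $\mathbb E_\mu r=0$, fact (I2) and the Cauchy–Schwarz inequality in $s$ bound the left side of (5) from below by

$$\frac14\sum_\pm\frac{(c_1A\pm c_2m-Q)^2}{c_1A\pm c_2m+Q}.$$

If $Q\le c_1A$, the fraction with the plus sign is at least $c_2^2m^2/((2c_1+c_2)A)$. On the range $Q\ge c_1A$, the fraction with the minus sign increases with $Q$, so it obeys the same bound. Finally, $4(2c_1+c_2)/c_2^2<48$. ∎

Because (4) involves the variance and not the radius $D$, strong convexity can pay for an increasing weight $\lambda_t$.

**Proposition V.3. (Regret for general parameters):** Let $f_1,\dots,f_M$ be convex, $1$-Lipschitz, and $p$-strongly convex on $\bar{\mathcal B}(D)$, with $f_t(0)-\inf f_t\le1$. Let $\theta_t\in[0,\frac12]$, and let $\lambda_t,\kappa_t\ge0$ be nondecreasing with $\kappa_{t+1}-\kappa_t\le p/8$. Define $\Delta_t:=f_t(x_t)-\inf f_t$ and

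$$Z_t:=2\pi\lambda_1\sqrt dD+\kappa_1D^2+\frac{80d}p\sum_{s\le t}(\lambda_{s+1}-\lambda_s)^2+\sum_{s\le t:\ \theta_s\lambda_s<12}\frac1{2\kappa_s}.$$

If $p=0$, take $\lambda_t$ constant and omit the third term. Then, for $t\le M$ and $u\in\bar{\mathcal B}(D)$,

$$\sum_{s\le t}\big(f_s(x_s)-f_s(u)\big)\le1+Z_t+\sum_{s\le t}\theta_s\Delta_s,\qquad\sum_{s\le t}\Delta_s\le2t+2Z_t.\tag{6}$$

*Proof:* Write $\nu=\mu_{t+1}$, $m=\mathbb E_\nu r_t$, $A=\mathbb E_\nu|r_t|$, and $V=\operatorname{Var}\nu$. The variance of $(\mu_t+\nu)/2$ exceeds the average of the two variances by $\|x_t-\bar\nu\|^2/4\ge m^2/4$. Combining this with (5) and $J_t(\mu_t)\ge J_t((\mu_t+\nu)/2)$, we get

$$J_t(\mu_t)-J_t(\nu)\ge\frac{\lambda_tm^2}{24A}+\frac{\kappa_tm^2}2.$$

Also, $\mathbb E_\nu W_t\le|m|-\theta_tA/2-pV/4$. Together with (4), this yields

$$\begin{aligned}J_{t+1}(\nu)-J_t(\mu_t)\le{}&\Big[|m|-\frac{\theta_tA}2-\frac{\lambda_tm^2}{24A}-\frac{\kappa_tm^2}2\Big]\\&+\Big[2\pi(\lambda_{t+1}-\lambda_t)\sqrt{dV}-\frac{pV}8\Big].\end{aligned}$$

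The first bracket is at most $1/(2\kappa_t)$. It is nonpositive if $\theta_t\lambda_t\ge12$, by the inequality of arithmetic and geometric means. The second bracket is at most $8\pi^2d(\lambda_{t+1}-\lambda_t)^2/p$, and vanishes if $p=0$. Since $J_1\le2\pi\lambda_1\sqrt dD+\kappa_1D^2$, we obtain $\max J_{t+1}\le Z_t$. Evaluating at a point mass gives $\sum_{s\le t}W_s(u)\le Z_t$ for every $u\in U$.

Next, $f_s(x_s)-f_s(u)$ is at most $r_s(u)-\frac p2\|x_s-u\|^2$, and also at most $\Delta_s$. Use the first bound if $r_s(u)<0$. Otherwise, average the two bounds with weights $1-\theta_s$ and $\theta_s$. In both cases,

$$f_s(x_s)-f_s(u)\le W_s(u)+\theta_s\Delta_s.$$

Summing proves the first claim, since passing from $U$ to the ball costs at most $1$. Taking $u=0$ gives $\Delta_s\le1+W_s(0)+\Delta_s/2$, which proves the second. ∎

**Corollary V.4. (Upper bounds):** We have $\mathcal V(\mathcal C_\beta)\lesssim\Phi(n,1/\beta)$. Moreover, $\mathcal V(\mathcal C_{p,R})\lesssim\Phi(n,P/R)$ if $R\le1+\sqrt P$, and $\mathcal V(\mathcal C_{p,R})\lesssim\Lambda(n)$ if $R\ge1+\sqrt P$.

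*Proof:* Averages of functions in $\mathcal C$ satisfy $f(0)-\inf f\le1$. Take $D$ from Lemma V.1 and recall that $M\le2n$. Playing $0$ in every round gives regret at most $M$ per copy.

For the first two claims, we have $D\le2/\beta$ and $D\le3P/R$, respectively. Apply Proposition V.3 with modulus $0$ and constant parameters. The choice $\theta=\lambda=0$, $\kappa=\sqrt M/D$ gives regret $O(D\sqrt M)$. If $M\ge4\sqrt dD$, the choice $\theta=(\sqrt dD/M)^{1/2}$, $\lambda=12/\theta$, $\kappa=0$ gives regret at most $1+2Z_M+2\theta M\lesssim d^{1/4}\sqrt{DM}$. For smaller $M$, playing $0$ achieves this order.

For the last claim, $D=1+\sqrt P\le R$, and we may assume $M\ge n_1$. If $d\ge P$, take $\theta_t=\lambda_t=0$ and $\kappa_t=1+pt/8$. Then $Z_M\lesssim P+P\log(1+M/P)\lesssim\Lambda(M)$.

If $d<P$, take

$$\lambda_t=24\Big(1+\frac{\min\{t,n_2\}}{n_1}\Big)^{2/3},\qquad\theta_t=\begin{cases}12/\lambda_t,&t\le n_2,\\0,&t>n_2,\end{cases}\qquad\kappa_t=\frac{pt}8.$$

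Since $dP=n_1^2$, the mean value theorem gives $dP(\lambda_{t+1}-\lambda_t)^2\le512\,\theta_t$. Hence

$$Z_t\lesssim n_1+\sum_{s\le t}\theta_s+\sum_{n_2<s\le t}\frac Ps.$$

As $n_2\ge P$, we have $Z_t\lesssim n_1+t$, and so $\sum_{s\le t}\Delta_s\lesssim n_1+t$ by (6). The sequence $\theta_s$ is nonincreasing, so summation by parts gives $\sum_{s\le t}\theta_s\Delta_s\lesssim n_1+\sum_{s\le t}\theta_s$. Finally, $\sum_{s\le M}\theta_s\lesssim(n_1^2\min\{M,n_2\})^{1/3}$. Substituting into (6) gives regret $O(\Lambda(M))$. ∎

### B. Lower bounds from delayed information

All our minimax lower bounds use one network. Let $\mathcal G_t$ be the undirected path $1,2,\dots,N$ with unit weights when $B$ divides $t$, and let it have no edges otherwise. Call agent $i$ *far* if $i>\lfloor N/2\rfloor$. At least half of the agents are far.

Divide time into blocks of length $L:=\lfloor N/2\rfloor B\in[\tau/3,\tau/2]$. There are $\lfloor T/L\rfloor\ge n$ complete blocks. Nothing revealed only to far agents during a block can affect the decisions of agent $1$ in that block. We draw the costs at random, since a bound on the average regret implies the same bound for some fixed sequence.

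**Lemma V.5. (Regret from fluctuating subgradients):** Let $f$ be a random element of $\mathcal D\subseteq\mathcal C$ taking finitely many values. Fix $x_0\in\mathbb R^d$, $k\le d$, and $\omega,\gamma,\sigma\ge0$. Suppose $G=G(f)\in\partial f(x_0)$ satisfies $\mathbb EG=0$, $\mathbb EG_i^2\ge\sigma^2$ for $i\le k$, and

$$f(x_0+v)\le f(x_0)+G^\top v+\tfrac\gamma2\|v\|^2\qquad\text{for }v\in[-\omega,\omega]^k\times\{0\}.$$

Then

$$\mathcal V(\mathcal D)\ge\frac{k\omega}{12}\min\big\{n\sigma^2,\sqrt{n\sigma^2}\big\}-\frac{\gamma nk\omega^2}2.$$

*Proof:* For each block, draw one independent copy of $f$ and give it to all far agents throughout the block. Give every other agent a fresh independent copy in each round. Then $x_t^1$ is independent of the costs of round $t$. Since $x_0$ minimizes $\mathbb Ef$, the expected cumulative cost of agent $1$ is at least $NT\,\mathbb Ef(x_0)$.

Let $X$ be the sum of the vectors $G$ of the far agents' copies, one for each complete block. Choose $v_i=-\omega\operatorname{sign}X_i$ for $i\le k$ and $v_i=0$ otherwise. All remaining copies are independent of $v$. Hence the expected cumulative cost of $x_0+v$ is at most

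$$NT\,\mathbb Ef(x_0)-\frac{N\tau}6\,\omega\sum_{i\le k}\mathbb E|X_i|+\frac{NT\gamma k\omega^2}2.$$

Put $z:=\mathbb EX_i^2\ge n\sigma^2$. As $|G_i|\le1$, we have $\mathbb EX_i^4\le z+3z^2$. Hölder's inequality gives $\mathbb E|X_i|\ge z/\sqrt{1+3z}\ge\frac12\min\{z,\sqrt z\}$, and the result follows. ∎

We now place such fluctuations at distance $D$ from the origin. Given $D\ge1$, $\epsilon\in(0,\frac14]$, and $\alpha\in[\frac14,1]$, define

$$k:=\min\{d-1,\lfloor D^2\rfloor\},\qquad w:=D/\sqrt k\ge1,\qquad\mathbf 1:=e_1+\dots+e_k,$$

$$x_0:=w\mathbf 1,\qquad K:=x_0+\big([-\epsilon w,\epsilon w]^k\times\{0\}\big),\qquad b:=\frac\epsilon{2kw}.$$

The *rare* slopes are $a=e_i$ for $i\le k$, with $y_a:=-e_i$. The two *frequent* slopes are $a=\pm e_d-b\mathbf 1$, with $y_a:=\mp e_d$. Let $\ell_a(x):=\alpha(\frac12+a^\top x)$. Then $\|x_0\|=D$ and $\|y_a\|=1$. For every slope $a$ and every $x\in K$,

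$$\|a\|\le1+\tfrac\epsilon2,\qquad\ell_a(y_a)=-\tfrac\alpha2,\qquad\ell_a(x)\ge\alpha(\tfrac12-\epsilon),\qquad\|x-x_0\|\le\epsilon D.\tag{7}$$

The component $\pm e_d$ lets a frequent $\ell_a$ become negative inside the unit ball while staying nearly constant on $K$.

**Lemma V.6. (Rare and frequent slopes):** Let $0\le\gamma\le\alpha\epsilon/(4D^2)$. Suppose that, for each slope $a$, the class $\mathcal D$ contains a function $f_a$ with $f_a=\ell_a+\frac\gamma2\|\cdot\|^2$ on $K$ and $\alpha a+\gamma x_0\in\partial f_a(x_0)$. Then, for each $c\in[0,1]$,

$$\mathcal V(\mathcal D)\ge\epsilon^2\Big(\frac{c\,\Phi(n,D)}{1200}-\frac{c^2\gamma nD^2}2\Big).$$

*Proof:* Give each rare slope probability $q/k$ and each frequent slope probability $(1-q)/2$, where

$$q:=\frac{\epsilon/2-\gamma D^2/\alpha}{w+\epsilon/2}\in\Big[\frac\epsilon{5w},\frac18\Big].$$

This value solves $\alpha(q/k-(1-q)b)+\gamma w=0$, so $G:=\alpha a+\gamma x_0$ has mean zero. For $i\le k$, we have $\mathbb EG_i^2\ge\alpha^2q/k\ge\epsilon/(80kw)$. Lemma V.5 with $\omega=c\epsilon w$ gives

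$$\mathcal V(\mathcal D)\ge\frac{c\epsilon^2}{960}\min\{n,\sqrt{nkw}\}-\frac{c^2\epsilon^2\gamma nD^2}2.$$

To conclude, note that $kw=D\sqrt k\ge D\min\{\sqrt d,D\}/\sqrt2$. ∎

### C. Construction of the hard costs

It remains to realize these affine pieces within each class.

**Proposition V.7. (Central costs):** $\mathcal V(\mathcal C_\beta)\gtrsim\Phi(n,1/\beta)$.

*Proof:* If $\beta\le1/64$, take $D=1/(64\beta)$, $\alpha=\epsilon=\frac14$, and

$$f_a(x):=\max\{\ell_a(x),\ \beta\|x-y_a\|\}.$$

By (7) and (F2), $f_a\in\mathcal C_\beta$. On $K$ we have $\beta\|x-y_a\|\le4\beta D=\frac1{16}\le\ell_a(x)$. Thus $f_a\ge\ell_a$, with equality on $K$, and Lemma V.6 applies with $\gamma=0$ and $c=1$.

If $\beta>1/64$, use the costs $\|x\pm e_1\|$ with equal probabilities. Lemma V.5 with $x_0=0$, $\gamma=0$, and $k=\omega=\sigma=1$ gives $\mathcal V(\mathcal C_\beta)\ge\sqrt n/12$. ∎

The next construction makes the costs affine on $K$ while keeping them strongly convex on $\bar{\mathcal B}(R)$.

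**Proposition V.8. (Costs below the critical radius):** Let $R\le\sqrt P-2$ and $\delta:=1-R/\sqrt P$. Then $\mathcal V(\mathcal C_{p,R})\gtrsim\delta^8\,\Phi(n,P/R)$.

*Proof:* Set $\epsilon:=\delta^2/20$, so that $\delta/4\ge5\epsilon$. We distinguish two cases.

*Case 1: $\sqrt p\le\epsilon/2$.* Take

$$\alpha:=1-2\epsilon,\qquad D:=\Big(1-\frac\delta4\Big)\frac{P+R^2}{2R},\qquad R':=\Big(1+\frac\delta2\Big)R.$$

Then $D\ge3P/(8R)$ and $D\ge(1-\delta/4)\sqrt P\ge1$. Also, $R'\le(1-\delta/2)\sqrt P\le(1-\delta/4)D$. Let

$$m(x):=pR'\,\frac{x_0^\top x}D-\frac p2R'^2,\qquad f_a:=\max\big\{\ell_a,\ h_R+(\ell_a-m)_+\big\}.$$

We first check that $f_a\in\mathcal C_{p,R}$. Its Lipschitz constant is at most $\alpha\|a\|+pR'+pR\le(1-2\epsilon)(1+\epsilon/2)+2\sqrt p\le1$. The function $m$ is a tangent to $\frac p2\|\cdot\|^2$, so $m\le h_R$ on $\bar{\mathcal B}(R)$. On that ball we therefore have $f_a=h_R+(\ell_a-m)_+$, which is $p$-strongly convex. Furthermore,

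$$(\ell_a-m)(y_a)\le-\frac\alpha2+pR'+\frac p2R'^2\le\epsilon+\sqrt p-\frac\delta4<0.$$

Hence $f_a(y_a)=h_R(y_a)$, and (F1) applies.

Next we show that $f_a=\ell_a$ on $K$. On this set, $h_R\le\bar h:=pR(1+\epsilon)D-\frac p2R^2$. Since $(1+\epsilon)(1-\delta/4)\le1-4\epsilon$,

$$\bar h\le\tfrac12(1-4\epsilon)(1+pR^2)-\tfrac12pR^2\le\tfrac12(1-4\epsilon)\le\alpha(\tfrac12-\epsilon)\le\ell_a.$$

On $K$ we also have $x_0^\top x/D\ge(1-\epsilon)D$, so

$$m-\bar h\ge p\Big[(R'-R)\Big(D-\frac{R+R'}2\Big)-\epsilon D(R+R')\Big]\ge pRD\Big[\frac{\delta^2}8-\frac{5\epsilon}2\Big]=0.$$

Thus $h_R+(\ell_a-m)_+=\max\{h_R,\ \ell_a+h_R-m\}\le\ell_a$ on $K$. Lemma V.6 with $\gamma=0$ and $c=1$ now gives $\mathcal V(\mathcal C_{p,R})\gtrsim\delta^4\Phi(n,P/R)$.

*Case 2: $\sqrt p>\epsilon/2$.* Here we use a different pair of costs. Let $z:=\sqrt P-1\ge R+1$, $r:=\sqrt{z^2+1}$, $x_0:=ze_2$, and $y_\pm:=\pm e_1$. Define

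$$F_\pm(x):=h_r(x-y_\pm)+pz\big((\mp ze_1-e_2)^\top(x-y_\pm)\big)_+.$$

This function has the unique minimizer $y_\pm$, and its Lipschitz constant is at most $pr(1+z)\le p(1+z)^2=1$. It is $p$-strongly convex on $\bar{\mathcal B}(y_\pm,r)$, which contains both $x_0$ and $\bar{\mathcal B}(R)$. The argument of the positive part vanishes at $x_0$, so

$$G_\pm:=p(x_0-y_\pm)+pz(\mp ze_1-e_2)=\mp pr^2e_1\in\partial F_\pm(x_0).$$

Since $\sqrt P\ge4$, we have $pr^2\ge\frac12$. Now flatten $F_\pm$ near $x_0$ by setting

$$f_\pm(x):=\max\big\{F_\pm(x),\ F_\pm(x_0)+G_\pm^\top(x-x_0)+p/2\big\}.$$

Points of $\bar{\mathcal B}(R)$ are at distance at least $1$ from $x_0$, so strong convexity gives $f_\pm=F_\pm$ there. Hence $f_\pm\in\mathcal C_{p,R}$. On $\bar{\mathcal B}(x_0,p/4)$, the Lipschitz bound shows that $f_\pm$ equals its affine piece.

Apply Lemma V.5 with equiprobable signs, $k=1$, $\omega=p/4$, $\sigma=\frac12$, and $\gamma=0$. It gives

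$$\mathcal V(\mathcal C_{p,R})\ge\frac{p\sqrt n}{192}\ge\frac{p^2\,\Phi(n,P/R)}{192}.$$

The proof is complete because $p^2>\epsilon^4/16\gtrsim\delta^8$. ∎

Our last construction works for every radius allowed by (1).

**Proposition V.9. (Linear, cube-root and logarithmic phases):** $\mathcal V(\mathcal C_{p,R})\gtrsim\Lambda(n)$.

*Proof:* Let $h:=h_{P/2}$, which is $\frac12$-Lipschitz and $p$-strongly convex on $\bar{\mathcal B}(R)$.

*Step (i): $n\le n_2$ and $P\ge64$.* In this range, $\Lambda(n)=\min\{n,(n_1^2n)^{1/3}\}$. Put $D_*:=\sqrt{P\Lambda(n)/n}\in[\sqrt{d'},\sqrt P]$. Then $nD_*\sqrt{d'}=n_1\sqrt{n\Lambda(n)}\ge\Lambda(n)^2$, so $\Phi(n,D_*)\ge\Lambda(n)$. The radius $D:=\max\{1,D_*/8\}$ therefore satisfies

$$D\le\sqrt P/8,\qquad\Phi(n,D)\ge\Lambda(n)/8,\qquad pnD^2\le\Lambda(n).$$

Take $\alpha=\epsilon=\frac14$ and $f_a:=h+(\ell_a)_+$. By (7) and (F1), $f_a\in\mathcal C_{p,R}$. It equals $\ell_a+\frac p2\|\cdot\|^2$ in a neighborhood of $K$. Lemma V.6 with $\gamma=p$ and $c=1/9600$ proves the claim.

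*Step (ii): a bound for all $n\ge1$.* Let $\chi\ge\frac12$ be the fraction of far agents. Set $k:=\min\{d,\lfloor P/4\rfloor\}\in[d'/8,d']$ and $\zeta:=2kp/\chi\le4kp\le1$. Draw $u_1,\dots,u_k$ independently from the density in (I3), and set the other coordinates of $u$ to zero. Given $u$, draw for each block an independent pair $(i,\xi)\in\{1,\dots,k\}\times\{\pm1\}$, with probabilities $(1+\xi\zeta u_i)/(2k)$.

During the block, the far agents receive $h(x)+\frac12|x_i-\xi|$ and the others receive $h$. These costs lie in $\mathcal C_{p,R}$ by (F1).

Projection onto $[-1,1]^k\times\{0\}$ increases none of these costs. On this cube, $|x_i-\xi|=1-\xi x_i$, so the expected network cost given $u$ is $\frac{Np}2\|x-u\|^2$ plus a constant. The expected regret of agent $1$ against $u$ in round $t$ is thus at least $\frac{Np}2\mathbb E\|\hat x_t-u\|^2$, where $\hat x_t$ is the projection of $x_t^1$.

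In block $j+1$, the point $\hat x_t$ depends on $u$ only through the first $j$ pairs. Each pair carries Fisher information $\zeta^2/(k(1-\zeta^2u_i^2))\le22kp^2\le22/n_2$ about $u_i$. Applying (I3) conditionally on the other coordinates, and summing over the complete blocks, we obtain

$$\mathcal V(\mathcal C_{p,R})\ge\frac{pk}6\sum_{0\le j<\lfloor T/L\rfloor}\frac1{40(1+j/n_2)}\gtrsim P\log\Big(1+\frac n{n_2}\Big).$$

The right side is $\gtrsim\Lambda(n)$ if $n\ge n_2$. The same holds if $n\le n_2$ and $P<64$, since then $\Lambda(n)\le P$ and $n/n_2\ge64^{-2}$. Step (i) covers the remaining case. ∎

## VI. Minimax logarithmic and square-root agent regret

The main results now follow. To recover the original units, multiply $\mathcal V$ by $HCN^2B$, take $P=H/(pC)$, and measure $R$ in units of $C$.

**Theorem VI.1. (Critical radius and minimax regret under local strong convexity):** Assume (1).

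(i) If $R\ge\sqrt P+1$, then $\mathcal V(\mathcal C_{p,R})\asymp\Lambda(n)$.

(ii) If $R\le\sqrt P-2$, then

$$\Big(1-\frac R{\sqrt P}\Big)^8\,\Phi(n,P/R)\ \lesssim\ \mathcal V(\mathcal C_{p,R})\ \lesssim\ \Phi(n,P/R).$$

In particular, as $T\to\infty$ with the other parameters fixed, the minimax agent regret is $\Theta(\log T)$ in case (i) and $\Theta(\sqrt T)$ in case (ii).

*Proof:* Corollary V.4 gives the upper bounds. Propositions V.9 and V.8 give the lower bounds in (i) and (ii), respectively. ∎

**Theorem VI.2. (Minimax regret under centrality):** Assume (1). Then $\mathcal V(\mathcal C_\beta)\asymp\Phi(n,1/\beta)$. In the original units, the minimax agent regret has order

$$HCN\min\Big\{T,\ \frac{\sqrt{NBT}}\beta,\ d^{1/4}\sqrt{\frac{NBT}\beta}\Big\}.$$

*Proof:* Combine Corollary V.4 and Proposition V.7. ∎

**Remark VI.3. (Dependence on the network and the geometry):** For long horizons, Theorem VI.1(i) gives regret of order $N^2B(H^2/p)\log T$, compared with the network factor $N^{7/2}B$ in [1, Remark VI.3]. Enlarging $R$ from $\sqrt{HC/p}+C$ to $H/(2p)$ improves the regret by at most a constant factor, at every horizon $T\ge NB$. Letting $\beta\to0$ in Theorem VI.2 shows that bounded minimizers alone do not allow sublinear regret against all of $\mathbb R^d$, even in the plane. The assumption $d\ge2$ is essential, because on the line the best decision stays in $[-C,C]$. •

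**Remark VI.4. (Information and computation):** The algorithm of Section IV is deterministic, so its guarantees hold against adaptive adversaries. It uses one subgradient per agent and round, and does not need weight balance. However, it relays subgradients across the network and optimizes over a set $U$ whose size is exponential in $d$. •

## VII. Example: application to subgradient descent with disagreement feedback

The dynamics of [1] have the form

$$\boldsymbol v_{t+1}=(\mathrm I-\sigma E\otimes\mathsf L_t\otimes\mathrm I_d)\boldsymbol v_t-\eta_t(\boldsymbol g_t,0,\dots,0).\tag{8}$$

Here $\mathsf L_t$ is the Laplacian of $\mathcal G_t$, the scalar $\sigma$ and the matrix $E$ are design parameters, the first block of $\boldsymbol v_t$ holds the decisions, and $\boldsymbol g_t$ holds the local subgradients. We show that tuning cannot make them optimal.

**Proposition VII.1. (Lower bounds for preset learning rates):** Assume (1) and $\boldsymbol v_1=0$. Fix any $E$, $\sigma$, digraphs, and learning rates $\eta_t>0$, which may depend on all parameters but not on the observed costs. The worst-case agent regret of (8) is at least $N\min\{T,\sqrt T/\beta\}/160$ over $\mathcal C_\beta$ when $\beta\le\frac18$, and at least $N\min\{T,P\}/32$ over $\mathcal C_{p,R}$.

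*Proof:* We give all agents the same cost. As long as it is differentiable at the current point, (8) reduces to $x_{t+1}=x_t-\eta_t\nabla f_t(x_t)$, and the agent regret is $N$ times the regret of this sequence. Write $x^{(i)}$ for the coordinates of $x$, and let $\Sigma:=\sum_{t<T}\eta_t$.

First choose $y_t\in\{\pm e_1\}$ with $y_t^\top x_t\le0$. For the costs $\|x-y_t\|\in\mathcal C_\beta$, the iterates stay on the first axis and $\|x_t\|+\|x_{t+1}\|\ge\eta_t$. The regret against $0$ is then $\sum_t\|x_t\|\ge\Sigma/2$. In the same way, the costs $h_{P/2}(x)+\frac12\|x-y_t\|\in\mathcal C_{p,R}$ give regret at least $\Sigma/8$.

To handle small learning rates, let $\ell_t(x):=1\pm x^{(2)}-x^{(1)}/D$, with the sign chosen so that $\pm x_t^{(2)}\ge0$.

For $\mathcal C_\beta$, put $D=1/(4\beta)$. Split the rounds into intervals, closing each one as soon as its learning rates sum to more than $D^2/4$. Some interval has length at least $T/(1+4\Sigma/D^2)$. Outside it, use the cost $\epsilon\|x-e_1\|$, whose effect vanishes as $\epsilon\to0$. Inside it, use $\max\{\ell_t(x)/2,\ \beta\|x\pm e_2\|\}$, which lies in $\mathcal C_\beta$ by (F2).

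While $|x_t^{(1)}|\le D/4$, the affine piece is strictly larger at $x_t$, the cost is at least $\frac38$, and $x_t^{(1)}$ increases by $\eta_t/(2D)$. This condition therefore holds throughout the interval. The comparator $De_1/2$ has cost $\frac14$. Hence the worst-case regret is at least

$$\max\Big\{\frac\Sigma2,\ \frac T{8(1+4\Sigma/D^2)}\Big\}\ge\frac{\min\{T,D\sqrt T\}}{40},$$

as one sees by comparing $\Sigma$ with $D\sqrt T$.

For $\mathcal C_{p,R}$, the bound $\Sigma/8$ lets us assume $\Sigma\le P/4$. Put $D=\sqrt P/2$ and use the costs $h_{P/2}+\frac14(\ell_t)_+$, which lie in the class by (F1). By induction, $0\le x_t^{(1)}\le\sum_{s<t}\eta_s/(4D)\le D/4$. Each round thus costs at least $\frac3{16}$, while the comparator $De_1$ has cost $\frac18$. The regret is at least $T/16$. ∎

For instance, fix $N$, $B$, and $d$. At horizon $T\asymp\beta^{-2}$, the dynamics (8) have linear regret over $\mathcal C_\beta$, while the optimum has order $T^{3/4}$. At horizon $T\asymp P$ and above the critical radius, they have linear regret over $\mathcal C_{p,R}$, while the optimum has order $T^{2/3}$.

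## VIII. Conclusions

For Lipschitz costs with bounded minimizers in dimension at least two, we have determined the minimax agent regret under centrality and, away from a critical radius, under local strong convexity. The critical radius is the geometric mean of the minimizer radius $C$ and the largest feasible radius $H/p$. Three questions remain open. The first is the behavior inside the window of width $3C$, together with the correct power of $1-R/\sqrt P$ in Theorem VI.1(ii). The second is whether the rate $\Lambda$ can be attained in polynomial time. The third is whether the optimal network factors can be attained with messages of $O(d)$ numbers.
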